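# How Many Imputations Does a Small Significance Level Need? Matching Bounds for Combining Completed-Data Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple imputation (MI) likelihood ratio tests (LRTs), including the stacked test of Chan and Meng, are calibrated through the fraction of missing information. We ask how closely any rule that combines the $m$ completed-data likelihood functions can follow the observed-data LRT when the level $\alpha$ is small. We assume congenial Bayesian imputation with a known prior and a smooth model with sample size $n$. If $\log(1/\alpha)\asymp n^b$ with $0<b<1$, a new rule has level $\alpha$ and matches the observed-data LRT once
$$m\gg\{\log(1/\alpha)\}^{\lfloor 1/(1-b)\rfloor+1/2}.$$
No combining rule can do so with fewer imputations, even over a class of normal-mean problems with an arbitrarily small fixed fraction of missing values. The requirement therefore jumps at $b=1/2,2/3,3/4,\ldots$. If $\log(1/\alpha)$ is a small multiple of $n$, matching to first order is possible on this class if and only if $m$ grows faster than every power of $n$. On the same class, for $b>1/2$ and polynomial $m\ge n$, the size of the stacked test exceeds $\alpha$ by a diverging factor.

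## 1. What Is Known and What Is Missing

### 1.1 The Need for a Theory at Small Levels

A user of MI (Rubin, 1987) analyzes $m$ completed data sets and combines the results. Li, Raghunathan and Rubin (1991) gave the standard rule for Wald tests, and Meng and Rubin (1992) gave one for LRTs. Chan and Meng (2022) repaired the latter by stacking the data sets, which amounts to averaging the log-likelihoods. They also estimated the fraction of missing information (FMI) consistently under the alternative, so that power does not collapse far from the null. Chan (2022) removed the assumption of equal FMI across parameters.

These tests are calibrated at a fixed level, where the log-likelihood is effectively quadratic. Yet a main reason to prefer an LRT to a Wald test is its optimality far from the null (Bahadur, 1967), and small levels are routine in multiple testing. Chan and Meng motivate their rule by the hope that completed-data likelihoods capture the shape of the real likelihood. How much of that shape can $m$ of them reveal?

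Earlier work shows that the shape matters. Nicolae, Meng and Kong (2008) distinguish the information lost for testing from the FMI for estimation. Phillips, Christodoulou and Steinsaltz (2026) analyze the posterior skewness that Rubin's rules miss. Like Zhou and Reiter (2010), they pool completed-data posteriors instead. We know of no lower bound for combining rules at small levels, and of no rule proved to be valid and efficient there.

### 1.2 Summary of the Main Findings

- **A better rule.** In smooth congenial models with a known prior, we average the normalized likelihoods near their peak and extrapolate the logarithm by a polynomial. The test is valid, and its loss relative to the observed-data LRT is explicit (Theorem 1). Nuisance parameters and unequal FMI are allowed.
- **A matching lower bound.** In a normal-mean example with polynomial $m$, no rule based on the completed-data likelihoods has a loss of smaller order, whenever that loss is large enough to affect power (Theorem 2).
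- **The number of imputations.** The two bounds determine its order when $\log(1/\alpha)\asymp n^b$ (Corollary 1). At exponentially small levels, no polynomial number suffices (Corollary 2).

Section 2 presents the rule, Section 3 the lower bound, and Section 4 the limitations. All proofs are in the Appendix.

### 1.3 Notation and the Observed-Data Benchmark

The complete data $X$ have density $f(X\mid\psi)$, with $\psi\in\Psi\subset\mathbb R^h$ and $h$ fixed. The imputer observes $O=X_{\rm obs}$, missingness is ignorable, and $X^{(1)},\ldots,X^{(m)}$ are the completed data sets. For a null set $\Psi_0$, put
$$L(\psi)=\log f(O\mid\psi),\qquad d_{\rm obs}=2\Big\{\sup_\Psi L-\sup_{\Psi_0}L\Big\},\qquad x=\{2\log(1/\alpha)\}^{1/2}.$$
The $\chi^2$ critical value for $d_{\rm obs}$ is $x^2+O(\log x)$. Both $\alpha$ and $m$ depend on $n$.

A **combining rule** is a possibly randomized test that depends on the data only through the $m$ functions $f(X^{(\ell)}\mid\cdot)$, each given up to a constant factor. This covers the Meng–Rubin test and the Wald tests built from MLEs and observed information. For independent rows, it covers every test built from LRTs on stacks of whole data sets, however many stacks are used.

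Fix a class of models and a set $\Psi^\circ\subset\Psi$ of possible true values. A rule has **level** $\alpha$ if, for all large $n$, its rejection probability is at most $\alpha$ for every model and every $\psi\in\Psi_0\cap\Psi^\circ$. It has **deficit** $\Delta$ if, uniformly over the models and $\Psi^\circ$,
$$P(d_{\rm obs}\ge x^2+\Delta,\ \text{the rule accepts})\to0 .$$
It is **fully efficient** if it has level $\alpha$ and deficit $\epsilon x$ for every $\epsilon>0$. Such a rule rejects, with probability tending to one, whenever $\sqrt{d_{\rm obs}}$ exceeds $x$ by a fixed margin.

### 1.4 The Stacked Test and Where It Stops

Our negative results concern the following problem.

**Example 1.** Let $X_1,\ldots,X_n$ be independent $N(\theta,1)$, with $\Psi=[-1,1]$, $\Psi^\circ=[-1/2,1/2]$ and $H_0:\theta=0$. Fix $\omega\in(0,1/3]$ and let $N=\lfloor\omega n/2\rfloor$. The last $2N$ values are missing. For $N$ of them the imputer holds a binary proxy $Y_i$, with $P(Y_i=1\mid X_i)=g(X_i)$. The imputer knows $g$ and draws from the exact posterior predictive distribution under the uniform prior. Let $\mathcal M_\omega$ be the class obtained as $g$ ranges over the measurable maps $\mathbb R\to[1/4,3/4]$.

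Here imputation is proper and congenial, the FMI is at most $\omega$, and equal FMI holds trivially. The $\ell$th likelihood is proportional to $\exp\{-n(\theta-Z_\ell)^2/2\}$, where $Z_\ell$ is the mean of the $\ell$th completed sample. A combining rule is therefore a function of $Z_1,\ldots,Z_m$.

When all $Z_\ell\in[-1,1]$, both tests of Chan and Meng reduce to
$$\widehat D=\frac{n\bar Z^2}{1+\widehat r},\qquad \widehat r=\frac{m+1}{m(m-1)}\,n\sum_{\ell}(Z_\ell-\bar Z)^2,$$
referred to $F_{1,\nu}$ with $\nu=(m-1)(1+1/\widehat r)^2$.

**Proposition 1.** *Suppose $\sqrt n\ll x^2\ll n$ and $n\le m\le n^A$ for a fixed $A$. For some $c>0$ and all large $n$, the size of this test over $\mathcal M_\omega$ is at least $\alpha\exp(cx^3/\sqrt n)$.*

The FMI is estimated accurately here. It does not, however, describe the likelihood as far out as the null value.

## 2. An Improved Combining Rule

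### 2.1 Averaging Likelihoods and Extrapolating

Let $\pi$ be the imputer's prior density, and define
$$\lambda_\ell(\psi)=\frac{f(X^{(\ell)}\mid\psi)}{\int f(X^{(\ell)}\mid\cdot)\,\pi},\qquad \widehat\Lambda=\frac1m\sum_{\ell=1}^m\lambda_\ell,\qquad \Lambda(\psi)=\frac{f(O\mid\psi)}{\int f(O\mid\cdot)\,\pi}.$$
Under posterior predictive imputation, $E\{\widehat\Lambda(\psi)\mid O\}=\Lambda(\psi)$. This is the mixture identity of Tanner and Wong (1987) and Gelfand and Smith (1990), and $\Lambda$ is the Savage–Dickey ratio (Dickey, 1971).

Evaluating $\widehat\Lambda$ directly at a distant null is an importance sampling problem, whose cost is typically exponential (Chatterjee and Diaconis, 2018). We evaluate it only near its peak and then extrapolate. Related ideas are the log-spline estimates of Savage–Dickey ratios in Wagenmakers et al. (2010) and the noisy extrapolation studied by Demanet and Townsend (2019).

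**Algorithm 1** (degree $J\ge2$, radius $R$, margin $\eta$).

1. Let $\Gamma$ be the set of points of $n^{-1/2}\mathbb Z^h$ whose $n^{-1/2}$-ball lies in $\Psi$. Let $\tilde\psi$ maximize $\widehat\Lambda$ on $\Gamma$.
2. Form the nodes $\tilde\psi+v/\sqrt n$, for $v\in\{0,1,\ldots\}^h$ with $\sum_i v_i\le J$. If a node is outside $\Gamma$, accept.
3. Let $\widehat P$ be the unique polynomial of total degree at most $J$ that equals $\log\widehat\Lambda$ at the nodes.
4. Reject if $\widehat P(\psi)<-x^2/2-\eta$ for every $\psi\in\Psi_0$ with $|\psi-\tilde\psi|\le Rx/\sqrt n$. In particular, reject if there is no such $\psi$.

### 2.2 Validity and Deficit

**Assumption 1.** *The set $\Psi$ is compact and convex. There are constants $c_0,C_0>0$, common to the class, such that the following hold.*

*(a) The imputations are independent posterior predictive draws under a known prior density with $c_0\le\pi\le C_0$.*

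*(b) For every $X$, the function $\log f(X\mid\cdot)$ is twice continuously differentiable, with Hessian at least $-C_0nI$.*

*(c) For every true value in $\Psi^\circ$, the following holds outside an event of probability $C_0e^{-c_0n}$. The function $L$ has a maximizer $\widehat\psi$ at distance at least $c_0$ from the boundary, and $L(\psi)\le L(\widehat\psi)-c_0n|\psi-\widehat\psi|^2$ on $\Psi$. For each $j\ge2$, its $j$th directional derivatives on $\Psi$ are bounded in absolute value by $n\,j!\,C_0^j$.*

Condition (b) holds for independent samples from a regular exponential family, with the natural parameter restricted to a compact set. We check in Appendix A.2 that $\mathcal M_\omega$ satisfies the whole assumption.

With $b_0>0$ fixed and $c_1=\min(c_0,1/16)$, we work in the range
$$n^{b_0}\le x^2\le c_1n,\qquad m\ge x^2(\log n)^3. \tag{2.1}$$

**Theorem 1.** *Suppose Assumption 1 and (2.1) hold, and let $R=2/\sqrt{c_0}$. For each fixed $J\ge2$ there is a constant $K_J$ such that Algorithm 1 with*
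$$\eta=K_J\Big\{\frac{x^{2J}}m+\frac{x^J}{n^{(J-1)/2}}+\log n\Big\}+n\Big(\frac{C_0Rx}{\sqrt n}\Big)^{J+1} \tag{2.2}$$
*has level $\alpha$ and deficit $7\eta$.*

For $m\le n^A$, the best degree gives a deficit $O(\Delta^*+\log n)$, where
$$\Delta^*=\min_{J\ge2}\Big\{\frac{x^{2J}}m+\frac{x^{J+1}}{n^{(J-1)/2}}\Big\}. \tag{2.3}$$
The minimizing $J$ stays bounded, because $\Delta^*\le2x^2$ and $x^2\ge n^{b_0}$.

The intuition is as follows. In the coordinate $u=\sqrt n(\psi-\widehat\psi)$, the imputations explore $|u|=O(1)$, while the null lies at $|u|\asymp x$. The term of degree $j$ in $L$ has a coefficient of order $n^{1-j/2}$, so ignoring it costs $x^jn^{1-j/2}$. Estimating it adds a variance of order $x^{2j}/m$, which a valid test must add to its threshold. The next section shows that one of these two prices must be paid for every $j$.

## 3. The Limits of All Combining Rules

### 3.1 A Matching Lower Bound

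Let $g_0(s)=\tfrac12+\tfrac1{10}e^{1/2}\sin s$.

**Theorem 2.** *In Example 1, suppose (2.1) holds and $m\le n^A$ for a fixed $A$.*

*(i) If $\liminf\Delta^*/x>0$, there are $c>0$ and alternatives $t_n\in(0,1/2]$ such that every combining rule of level $\alpha$ on $\mathcal M_\omega$ satisfies*
$$\liminf P_{g_0,t_n}(d_{\rm obs}\ge x^2+c\Delta^*,\ \text{the rule accepts})>0 .$$

*(ii) If $\Delta^*/x\to\infty$ and $\Delta=o(\Delta^*)$, there are alternatives $t_n$ with $P_{g_0,t_n}(d_{\rm obs}\ge x^2+\Delta)\to1$ at which every such rule has power tending to zero.*

Thus $\Delta^*$ is the minimax order of the deficit whenever it is at least of order $x$. If $\Delta^*=o(x)$, Algorithm 1 is fully efficient.

The $F$ reference of Chan and Meng raises the critical value by an amount of order $x^4/m$. Since $\Delta^*\ge x^4/m$, no rule avoids a loss of this order when it matters for power. The other terms of (2.3) have no counterpart in their test.

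### 3.2 The Number of Imputations

**Corollary 1.** *Let $\log(1/\alpha)\asymp n^b$ with $0<b<1$, and put $J_b=\lfloor1/(1-b)\rfloor+1$. A fully efficient combining rule exists on $\mathcal M_\omega$ if and only if*
$$m\big/\{\log(1/\alpha)\}^{J_b-1/2}\to\infty .$$
*Under this condition, Algorithm 1 with degree $J_b$ is fully efficient on any class satisfying Assumption 1.*

| Range of $b$ | Degree $J_b$ | $m$ must grow faster than |
|---|---|---|
| $0<b<1/2$ | 2 | $\{\log(1/\alpha)\}^{3/2}$ |
| $1/2\le b<2/3$ | 3 | $\{\log(1/\alpha)\}^{5/2}$ |
| $2/3\le b<3/4$ | 4 | $\{\log(1/\alpha)\}^{7/2}$ |

At $\log(1/\alpha)\asymp\sqrt n$, the threshold jumps from just below $n^{3/4}$ to $n^{5/4}$. From there on, the user needs more imputations than observations. The steps resemble the zones in which successive terms of the Cramér series become relevant (Ibragimov and Linnik, 1971).

**Corollary 2.** *Let $\alpha=e^{-\gamma n}$, with $\gamma>0$ fixed and sufficiently small. A combining rule with level $\alpha$ and deficit $o(n)$ exists on $\mathcal M_\omega$ if and only if $\log m/\log n\to\infty$. Sufficiency holds on any class satisfying Assumption 1.*

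*If $m\le n^A$, there are a fixed alternative $t$ and a constant $c>0$ such that, under $(g_0,t)$, we have $d_{\rm obs}\ge x^2+cn$ with probability tending to one, while every level-$\alpha$ rule on $\mathcal M_\omega$ has power tending to zero.*

So with polynomially many imputations, no combining rule inherits the Bahadur efficiency of the observed-data LRT.

## 4. Conclusion, Limitations and Open Questions

At small levels the FMI is only the first in a sequence of nuisance parameters, one for each derivative of the observed-data log-likelihood. Formula (2.3) gives their total cost. Several limitations remain.

- The results are asymptotic, with $\log(1/\alpha)$ at least a power of $n$. They do not count against the stacked test at conventional levels. We have not optimized constants or run simulations.
- Algorithm 1 needs the prior, likelihood values and their integrals. It is not exactly invariant to re-parametrization. A version that calls only the standard LRT routine would be useful.
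- The lower bound concerns combining rules. It does not cover a user who models the missing data directly, or who compares individual rows across imputations, as in Wang and Robins (1998). The minimax deficit for row-level procedures is not addressed here.

## Appendix: Proofs

The constants $c,C$ may change from line to line. They never depend on $n$, $m$, $\alpha$ or the member of the class. Inequalities are asserted for large $n$.

### A.1 Proof of Theorem 1

*Step 1: Monte Carlo error.* Let $\psi\in\Gamma$. By (b), $f(X\mid\psi+u)\ge f(X\mid\psi)\exp(s^{\mathsf T}u-C_0/2)$ for $|u|\le n^{-1/2}$, where $s$ is the score. Integrating over this symmetric ball gives $0\le\lambda_\ell(\psi)\le Cn^{h/2}$.

Put $W=n^{-h/2}\max_\Gamma|\widehat\Lambda-\Lambda|$. Since $|\Gamma|\le Cn^{h/2}$, Hoeffding's lemma gives, for every $O$ and $s>0$,
$$E(e^{sW}\mid O)\le Cn^{h/2}\exp(Cs^2/m). \tag{A.1}$$

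*Step 2: the nodes.* On the event in (c), $\int e^{L-L(\widehat\psi)}\pi\asymp n^{-h/2}$. Hence
$$cn^{h/2}e^{-Cn|\psi-\widehat\psi|^2}\le\Lambda(\psi)\le Cn^{h/2}e^{-c_0n|\psi-\widehat\psi|^2}. \tag{A.2}$$
Let $\mathcal E$ be the intersection of this event with $\{W\le s_J\}$, for a small constant $s_J$. By (c), (A.1) and (2.1), $P(\mathcal E^c)=o(\alpha)$.

On $\mathcal E$, (A.2) forces $|\tilde\psi-\widehat\psi|\le C/\sqrt n$. So all nodes lie in $\Gamma$ and have $\Lambda\ge c_Jn^{h/2}$. Taking $s_J\le c_J/2$ gives $|\log\widehat\Lambda-\log\Lambda|\le C_JW$ at the nodes.

*Step 3: extrapolation.* Let $T$ be the Taylor polynomial of $\log\Lambda$ of degree $J$ at $\tilde\psi$. By (c), $|\log\Lambda-T|\le n(C_0|\psi-\tilde\psi|)^{J+1}$ on $\Psi$. Thus $|\widehat P-T|\le C_J(W+n^{-(J-1)/2})$ at the nodes.

In the coordinate $u=\sqrt n(\psi-\tilde\psi)$ the nodes are fixed, and their Lagrange polynomials are $O(x^J)$ on the ball $\mathcal B=\{|u|\le Rx\}$. So on $\mathcal E$, for $\psi\in\Psi\cap\mathcal B$,
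$$|\widehat P(\psi)-\log\Lambda(\psi)|\le C_Jx^JW+\beta,\qquad \beta=\frac{C_Jx^J}{n^{(J-1)/2}}+n\Big(\frac{C_0Rx}{\sqrt n}\Big)^{J+1}. \tag{A.3}$$
By (A.1), we can choose $K_J$ so large that, for every $O$,
$$E\{\exp(C_Jx^JW+\beta-\eta)\mid O\}\le1/n. \tag{A.4}$$

*Step 4: level.* Let $\psi_0\in\Psi_0$ be the true value. As a mixture likelihood ratio, $1/\Lambda(\psi_0)$ has expectation at most one (the device of Robbins, 1970).

On $\mathcal E\cap\{\psi_0\notin\mathcal B\}$ we have $\sqrt n|\psi_0-\widehat\psi|\ge Rx/2$. Then (A.2) gives $\Lambda(\psi_0)\le Cn^{h/2}e^{-x^2}=o(\alpha)$. By Markov's inequality, this has probability $o(\alpha)$.

On $\mathcal E\cap\{\psi_0\in\mathcal B\}$, rejection and (A.3) imply
$$\Lambda(\psi_0)^{-1}\exp(C_Jx^JW+\beta-\eta)>1/\alpha .$$
By (A.4) and Markov's inequality, this has probability at most $\alpha/n$. The size is therefore $o(\alpha)$.

*Step 5: deficit.* By (A.4), with probability tending to one, $\mathcal E$ holds and the bound in (A.3) is at most $\eta$. Also $\log\Lambda(\widehat\psi)\le\eta$ by (A.2), if $K_J$ is large. Hence $\widehat P\le2\eta-d_{\rm obs}/2$ on $\Psi_0\cap\mathcal B$, and the rule rejects if $d_{\rm obs}>x^2+6\eta$. ∎

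### A.2 Basic Facts about Example 1

Let $n_0=n-2N$. Let $\bar X_0$ and $\bar Y$ be the means of the observed values and of the proxies. Put $p(\theta)=Eg(\theta+\xi)$, where $\xi\sim N(0,1)$. Up to a term free of $\theta$ and $g$,
$$L(\theta)=-\tfrac12n_0(\theta-\bar X_0)^2+N\{\bar Y\log p(\theta)+(1-\bar Y)\log(1-p(\theta))\},\qquad\theta\in\mathbb R .$$

The function $p$ is entire, with $p(\theta+iy)-\tfrac12=e^{y^2/2}E[\{g(\theta+\xi)-\tfrac12\}e^{iy\xi}]$. Hence $|p-\tfrac12|\le0.3$ on the strip $|y|\le1/2$. Cauchy's estimates then give the derivative bounds in Assumption 1(c).

Let $Z$ be the mean of all $n$ values. Given $O$, under $\theta$,
$$nZ=n_0\bar X_0+U+V. \tag{A.5}$$
Here $V\sim N(N\theta,N)$ is independent of $U$, and $U$ is a sum of $N$ independent variables. Each of these has density at most three times that of $N(\theta,1)$, and so has variance at most 3. Differentiating the likelihood gives
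$$\mu(\theta):=E_\theta(Z\mid O)=\theta+\frac{L'(\theta)}n,\qquad \mu'(\theta)=\frac{{\rm Var}_\theta(nZ\mid O)}n\in\Big[\frac Nn,\frac{4N}n\Big]. \tag{A.6}$$
In particular, $-n\le L''\le-n/3$.

At the true $\theta$, the score is a sum of independent centered sub-Gaussian terms. So $|L'(\theta)|\le n/12$, and hence $|\widehat\theta-\theta|\le1/4$, outside an event of probability $2e^{-cn}$. This proves (c). Conditions (a) and (b) are immediate.

### A.3 A Two-Point Lemma

The link $g_0$ gives $p_0(\theta)=\tfrac12+\tfrac1{10}\sin\theta$. Fix $j\ge2$. Expand $\sin^{j-1}$ as a trigonometric polynomial, and multiply its term of frequency $v$ by $e^{v^2/2}$. The result $w_j$ is bounded and satisfies $Ew_j(\theta+\xi)=\sin^{j-1}\theta$. For $t\in(0,1/2]$, set
$$g_1(s)=g_0(s)+\varepsilon w_j(t-s),\qquad\text{so that}\qquad p_1(\theta)=p_0(\theta)+\varepsilon\sin^{j-1}(t-\theta).$$
There is $\varepsilon_j\in(0,1/20]$ such that $g_1$ takes values in $[1/4,3/4]$ whenever $0<\varepsilon\le\varepsilon_j$. Subscripts 0 and 1 on $L$ and $\mu$ refer to these two links.

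Let $\mathbb P$ be the law under $(g_0,t)$, and define
$$S=L_0(t)-L_0(0),\qquad E_M=\{\sqrt n|\bar X_0-t|\le M,\ \sqrt n|\bar Y-p_0(t)|\le M\}.$$
The statistic $S$ is affine in $(\bar X_0,\bar Y)$. Its $\mathbb P$-mean is
$$\bar S(t)=\tfrac12n_0t^2+N\,{\rm KL}\{p_0(t)\,\|\,\tfrac12\},$$
where KL is the Bernoulli divergence. Direct calculation gives
$$nt^2/3\le\bar S(t)\le nt^2/2,\qquad |S-\bar S(t)|\le M\sqrt n\,t\ \text{ on }E_M. \tag{A.7}$$
Under $g_0$ we also have $d_{\rm obs}\ge2S$.

**Lemma 1.** *Fix $j\ge2$, $M$ and $A$. There are positive constants $c_j$, not depending on $M$, and $C_{j,M}$ with the following property. Let $t\in(0,1/2]$ and $\varepsilon\in(0,\varepsilon_j]$ depend on $n$, and put*
$$\kappa=\varepsilon n^{1-j/2},\qquad G=c_j\kappa(\sqrt n\,t)^j .$$
*Suppose $\kappa(\log n)^j\to0$, $G\to\infty$, $m\le n^A$ and $C_{j,M}m\kappa^2\le G$. Then every combining rule with rejection probability at most $\alpha$ under $(g_1,0)$ satisfies*
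$$\mathbb P\{\text{the rule rejects},\ E_M,\ S\le\log(1/\alpha)+G\}\to0 .$$

*Proof.* The hypotheses imply $\sqrt n\,t\to\infty$ and $\kappa\ge n^{-j/2}$. In Steps 1–4 we fix $O\in E_M$, and the constants $c,C$ may depend on $j$ and $M$.

*Step 1: the two likelihoods.* Write
$$\delta(\theta)=L_1(\theta)-L_0(\theta)=N\int_{p_0(\theta)}^{p_1(\theta)}\frac{\bar Y-q}{q(1-q)}\,dq .$$
At $\theta=0$ the interval of integration starts at $1/2$ and has length $\varepsilon\sin^{j-1}t\le(\sin t)/20$. On it, $\bar Y-q\ge(\sin t)/40$. Therefore, for a suitable $c_j$,
$$\delta(0)\ge N\varepsilon(\sin t)^j/10\ge3G. \tag{A.8}$$

For complex $\zeta$ with $|\zeta-t|\le1/4$, integrate along the segment from $p_0(\zeta)$ to $p_1(\zeta)$. Its length is at most $C\varepsilon|\zeta-t|^{j-1}$. On it, $|q-\tfrac12|\le0.3$ and $|\bar Y-q|\le C(n^{-1/2}+|\zeta-t|)$. Hence
$$|\delta(\zeta)|\le C\kappa(1+\sqrt n|\zeta-t|)^j. \tag{A.9}$$

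*Step 2: tails of one imputation.* Let $f_{i,\theta}$ be the density of $Z$ given $O$ under $(g_i,\theta)$. An imputed mean has density $q_i$, obtained by drawing $\theta^*$ from the posterior and then $Z$ from $f_{i,\theta^*}$.

Since $p_1(t)=p_0(t)$, we have $|L_i'(t)|\le C\sqrt n$ for both $i$. Together with $-n\le L_i''\le-n/3$, this bounds the posterior density by $C\sqrt n\,e^{-n(\theta-t)^2/12}$. By (A.6), $|\mu_i(\theta^*)-t|\le|\theta^*-t|+C/\sqrt n$.

Given $\theta^*$, the cumulant generating function of $nZ$ has second derivative ${\rm Var}_{\theta^*+s}(nZ\mid O)\le4N$ at every real $s$. So $\sqrt n\{Z-\mu_i(\theta^*)\}$ is sub-Gaussian. Consequently,
$$q_i(\sqrt n|Z-t|>y)\le Ce^{-cy^2},\qquad y\ge0. \tag{A.10}$$

*Step 3: the ratio of the two imputation densities.* The complete-data likelihood ratio of $\theta$ to 0 is $\exp(n\theta Z-n\theta^2/2)$. Hence
$$e^{L_i(\theta)}f_{i,\theta}(z)=e^{L_i(0)}f_{i,0}(z)\exp(n\theta z-n\theta^2/2).$$
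It follows that
$$H(z):=\delta(\theta)+\log\{f_{1,\theta}(z)/f_{0,\theta}(z)\}$$
does not depend on $\theta\in\mathbb R$. Integrating over the prior shows that $q_1=B\,e^Hq_0$, where $B$ depends only on $O$.

Let $z\in\mathcal I=\{z:\sqrt n|z-t|\le\log n\}$, and choose $\theta$ with $\mu_0(\theta)=z$. By (A.6), such a $\theta$ exists and $\sqrt n|\theta-t|\le C(1+\sqrt n|z-t|)$. By (A.5) and Jensen's inequality,
$$f_{0,\theta}(z)=\frac n{\sqrt{2\pi N}}\,E\exp\Big\{-\frac{(U-EU)^2}{2N}\Big\}\ge c\sqrt n .$$

Let $\chi_i$ be the characteristic function of $nZ$ under $f_{i,\theta}$. By (A.5), $|\chi_i(s)|\le e^{-Ns^2/2}$. For a unit with a proxy,
$$E_\theta(e^{isX}\mid Y=1)=e^{i\theta s-s^2/2}\,p(\theta+is)/p(\theta),$$
and the same holds for $Y=0$ with $1-p$ in place of $p$. So for $|s|\le(\log n)/\sqrt n$,
$$\chi_1(s)=\chi_0(s)\exp\{\delta(\theta+is)-\delta(\theta)\}.$$
The exponent is $o(1)$, by (A.9) and $\kappa(\log n)^j\to0$. Fourier inversion now gives
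$$\begin{aligned}|f_{1,\theta}(z)-f_{0,\theta}(z)|&\le Cn\kappa\int e^{-Ns^2/2}(1+\sqrt n|\theta-t|+\sqrt n|s|)^j\,ds+Cn\,e^{-c(\log n)^2}\\&\le C\sqrt n\,\kappa(1+\sqrt n|z-t|)^j .\end{aligned}$$
Combining this with the lower bound on $f_{0,\theta}(z)$ and (A.9), we obtain
$$|H(z)|\le C\kappa(1+\sqrt n|z-t|)^j=o(1)\quad\text{on }\mathcal I. \tag{A.11}$$

*Step 4: all $m$ imputations.* Since $q_1(\mathcal I)=B\int_{\mathcal I}e^Hq_0$, symmetrization gives
$$\int_{\mathcal I}\frac{q_0^2}{q_1}=\frac1{q_1(\mathcal I)}\iint_{\mathcal I\times\mathcal I}\cosh\{H(z)-H(z')\}\,q_0(z)q_0(z')\,dz\,dz'\le1+C\kappa^2 .$$
The last step uses (A.10), (A.11) and $q_1(\mathcal I^c)\le Ce^{-c(\log n)^2}\le\kappa^2$.

Let $\Sigma=\sum_\ell\log\{q_0(Z_\ell)/q_1(Z_\ell)\}$. By Markov's inequality,
$$\mathbb P(\Sigma>G\mid O)\le m\,q_0(\mathcal I^c)+\exp(Cm\kappa^2-G).$$
With $C_{j,M}=2C$, this tends to zero uniformly on $E_M$.

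*Step 5: change of measure.* Let $\mathbb Q$ be the law of $(O,Z_1,\ldots,Z_m)$ under $(g_1,0)$. Then
$$d\mathbb P/d\mathbb Q=\exp\{S-\delta(0)+\Sigma\}.$$
On $E_M\cap\{S\le\log(1/\alpha)+G,\ \Sigma\le G\}$, this is at most $e^{-G}/\alpha$ by (A.8). The rule is the same function of $Z_1,\ldots,Z_m$ under both laws, and its $\mathbb Q$-probability of rejection is at most $\alpha$. So rejection on this event has $\mathbb P$-probability at most $e^{-G}\to0$. ∎

### A.4 Proof of Theorem 2

Put $a_j=x^{2j}/m$ and $e_j=x^jn^{1-j/2}$. The ratio $a_j/e_j$ increases with $j$, and $a_2\le e_2$. Let $J$ be the last index with $a_J\le e_J$. Since $m\le n^A$, we have $J\le2A+2$. Since $\Delta^*\le a_J+e_{J+1}$, some $j\in\{J,J+1\}$ satisfies $\min(a_j,e_j)\ge\Delta^*/2$. Only finitely many $j$ occur, so we may treat $j$ as fixed.

For a small $\tau>0$, set
$$\kappa=\tau\min(x^j/m,\ n^{1-j/2}),$$
so that $\varepsilon\le\tau\le\varepsilon_j$. If $j\ge3$ then $\kappa\le n^{-1/2}$, and if $j=2$ then $\kappa\le(\log n)^{-3}$. In both cases $\kappa(\log n)^j\to0$.

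For $t\in[x/\sqrt n,2x/\sqrt n]\subset(0,1/2]$ and small $\tau$, we have $G\le c_j2^j\tau e_j\le x^2$. By (A.7) and continuity, some $t=t_n$ in this interval solves
$$\bar S(t)=x^2/2+3G/4 .$$
For this $t$,
$$G\ge c_j\kappa x^j\ge c_j\tau\Delta^*/2,\qquad m\kappa^2\le\tau\kappa x^j\le\tau G/c_j .$$
Thus Lemma 1 applies once $\tau\le c_j/C_{j,M}$. By (A.7), whenever $2M'x\le G/4$,
$$x^2/2+G/2\le S\le x^2/2+G\quad\text{on }E_{M'}. \tag{A.12}$$

(i) Take $M=1$ and $\tau$ fixed. Since $G\ge cx$, (A.12) holds for some fixed $M'\in(0,1]$. On $E_{M'}$ we then have $d_{\rm obs}\ge x^2+G$. By Lemma 1, the rule accepts on $E_{M'}$ except with probability $o(1)$. The central limit theorem gives $\liminf\mathbb P(E_{M'})>0$.

(ii) Let $\tau\to0$ so slowly that $\tau\Delta^*\gg x+|\Delta|$. Then Lemma 1 and (A.12) apply with $M'=M$ for every fixed $M$. Finally, $\liminf_n\mathbb P(E_M)\to1$ as $M\to\infty$. ∎

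### A.5 Proofs of the Corollaries

*Corollary 1.* The degree $J_b$ is the least integer $J$ with $J(1-b)>1$. Equivalently, it is the least $J$ with $x^{J+1}/n^{(J-1)/2}=o(x)$. If $m\gg x^{2J_b-1}$, then (2.1) holds and (2.2) with $J=J_b$ is $o(x)$. This proves sufficiency.

Conversely, suppose $m\le Cx^{2J_b-1}$ along a subsequence. A rule may ignore imputations, so we may take $m=\lceil Cx^{2J_b-1}\rceil$. In (2.3), the first term is at least $cx$ when $J\ge J_b$, and the second is at least $cx$ when $J<J_b$. Theorem 2(i), applied along the subsequence, excludes full efficiency. ∎

*Corollary 2.* Take $\gamma$ so small that $2\gamma\le c_1$ and $C_0R\sqrt{2\gamma}\le1/2$. If $\log m/\log n\to\infty$, then for each fixed $J$ the margin (2.2) satisfies $\eta/n\le2^{-J-1}+o(1)$. Letting $J\to\infty$ slowly enough preserves the conclusions of Theorem 1 and gives deficit $o(n)$.

Conversely, suppose $m\le n^A$, possibly along a subsequence. Fix $j>\max(2,A+1)$ and $\varepsilon=\varepsilon_j$. For fixed $t$ we have $G=c_j\varepsilon nt^j$ and $m\kappa^2=o(n)$, so Lemma 1 applies for every $M$.

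The limit $K(t)=\lim\bar S(t)/n$ is continuous and strictly increasing, with $K(0)=0$ and $K(1/2)\ge1/12>\gamma$. Choose $t$ slightly above $K^{-1}(\gamma)$, so that
$$\gamma<K(t)<\gamma+c_j\varepsilon t^j .$$
Since $S/n\to K(t)$ in probability, $S\le\log(1/\alpha)+G$ with probability tending to one. Lemma 1 shows that the power tends to zero. Meanwhile $d_{\rm obs}\ge2S\ge x^2+cn$ with probability tending to one. ∎

### A.6 Proof of Proposition 1

Use the construction of A.3 with $j=3$ and $\varepsilon=\varepsilon_3$, so that $G=c_3\varepsilon nt^3$. The Fisher information of $O$ at $t$ is the same under both links, namely
$$n\iota=n_0+\frac{Np_0'(t)^2}{p_0(t)\{1-p_0(t)\}}.$$
Choose $t\asymp x/\sqrt n$ with $n\iota t^2=x^2+G$. Then $G\asymp x^3/\sqrt n$, which dominates both $x$ and $x^4/n$. Both $n\iota t^2$ and $\bar S(t)$ are smooth even functions of $t$, so $2\bar S(t)=n\iota t^2+O(nt^4)$.

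Work under $(g_1,t)$, where $O$ has the same law as under $\mathbb P$. Steps 1 and 2 of Lemma 1 place no condition on $m$, so (A.8) and (A.10) hold. On $E_M$ we have $L_1''(t)=-n\iota+O(\sqrt n)$ and $|L_1'''|\le Cn$. Hence $u=\sqrt n(\theta^*-t)$ has posterior density proportional to
$$\exp\{L_1'(t)u/\sqrt n-\iota u^2/2+O((u^2+|u|^3)/\sqrt n)\}.$$
This density has the Gaussian majorant of Step 2, so ${\rm Var}(u\mid O)=1/\iota+O(n^{-1/2})$. Also $\mu_1'(\theta^*)=1-\iota+O\{(1+|u|)/\sqrt n\}$. By (A.6) and the law of total variance,
$$n{\rm Var}_{q_1}(Z)=(1-\iota)+(1-\iota)^2/\iota+O(n^{-1/2})=1/\iota-1+O(n^{-1/2}).$$

By (A.10) and $n\le m\le n^A$, all $Z_\ell$ lie in $[-1,1]$ with probability tending to one. Moreover $\bar Z=t+O_p(n^{-1/2})$ and $1+\widehat r=1/\iota+O_p(n^{-1/2})$. Therefore
$$\widehat D=x^2+G+O_p(x).$$

The variable $\nu/(\nu+F_{1,\nu})$ is Beta$(\nu/2,1/2)$, which stochastically dominates Beta$(\nu/2,1)$. So $P(F_{1,\nu}>y)\le(1+y/\nu)^{-\nu/2}$. Since $\nu\ge m-1$, the critical value is at most $\nu(e^{x^2/\nu}-1)=x^2+O(x^4/n)$. The test thus rejects with probability tending to one.

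Finally, by (A.7) and (A.8), with probability tending to one,
$$L_1(t)-L_1(0)=S-\delta(0)\le x^2/2-2G .$$
The law of the imputations given $O$ does not depend on the true $\theta$. Changing measure to $(g_1,0)$ shows that the size is at least $\{1-o(1)\}\,\alpha e^{2G}$. ∎
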